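\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\A}{\bm{A}}
\newcommand{\Pp}{\bm{P}}
\newcommand{\X}{\bm{X}}
\newcommand{\R}{\bm{R}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\ga}{{\bm{\gamma}}}
\newcommand{\ta}{{\bm{\tau}}}
\newcommand{\jj}{\mathsf{j}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of the Basin of Convexity for\\
Multi-Snapshot Spike Deconvolution via Variable Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
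The variable-projection objective of multi-snapshot spike deconvolution is considered. A short, self-contained proof is given of the theorem of Kalra, Ferreira Da Costa and Lee that this objective is strongly convex on an explicit ball around the true spike locations. Beurling--Selberg approximation is replaced by Parseval's identity for a cosine window, averaged over the position of the window. The closed-form Hessian is replaced by one nuclear-norm estimate, which handles the noise and the displacement from the truth together. The separation constant $2/3$ is retained, the dynamic range is removed from the separation condition, and the ball is enlarged to a cube. The amplitudes are normalized per snapshot; this is implicit in the original proof and is shown to be necessary.
\end{abstract}

\section{Introduction}

\subsection{Problem Formulation}

Consider $L$ snapshots of $K$ pulses with a known real point spread function (PSF) $g$, common locations $\ta\in\mathbb{R}^K$, and amplitudes $\X\in\mathbb{C}^{K\times L}$. Sampling the Fourier transforms on $\Omega=\{f_i=\frac{2i-N-1}{2T}:1\le i\le N\}$ gives
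\[
\bm{Y}=\A_\ta\X+\bm{Z},\qquad [\A_\ga]_{i,k}=\widehat g(f_i)\,e^{-\jj2\pi\gamma_kf_i},
\]
where $\bm Z$ is noise. Solving the least-squares problem for the amplitudes leaves the variable-projection (VarProSD) objective
\[
\ell(\ga)=\frac1{2L}\norm{\Pp_\ga^\perp\bm Y}_\Fr^2,\qquad
\Pp_\ga=\A_\ga\A_\ga^\dagger,\qquad \Pp_\ga^\perp=\bm I-\Pp_\ga .
\]
This function is not convex. The main theorem of Kalra, Ferreira Da Costa and Lee \cite[Theorem~1]{KFL} specifies a ball around $\ta$ on which it is strongly convex and has a Lipschitz gradient. Our purpose is to prove that theorem more simply.

\subsection{Related Work}

Variable projection and the differentiation of $\Pp_\ga$ go back to Golub and Pereyra \cite{GP}. Convergence regions for the joint problem in locations and amplitudes are studied in \cite{FC,GKFL}. For general separable models, \cite{MFP} gives convexity radii in terms of the smallest Hessian eigenvalue at the minimizer.

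The only proof of \cite[Theorem~1]{KFL} known to us is the original one. It imports second-order Beurling approximants \cite{F2} and conditioning theorems for weighted Fourier matrices \cite{F1}, and it uses Poisson summation to compare $\A_\ga$ with $\A_\ta$. It then expands the Hessian into five Hadamard products and estimates their factors separately. We keep two of its observations: the leading curvature comes from the part of the derivative of $\A_\ga$ orthogonal to its range, and multiples of the identity in the data covariance are harmless.

Our conditioning argument starts from Ingham's cosine window \cite{Ingham}. Multiplying its squared transform by a quadratic that changes sign at the band edges is a standard device \cite{KL,KMPO}, and discrete Ingham inequalities are used for spectral estimation in \cite{LF}. For a flat spectrum, matrices that include the derivative columns are treated by Ferreira Da Costa and Mitra \cite{FM} and by Hockmann \cite{Hock}. For weights of bounded variation, the bounds \eqref{eq:blocks} below are known with better constants \cite{F1}. Gabet, Ferreira Da Costa and Lee \cite{GFL} recover those bounds by superposing sharp cutoffs; they also mention a discrete-variation treatment of confluent matrices, which we have not consulted. Our averaging step is close in spirit to this superposition, and rests on a form of the elementary inequality in Gallagher's proof of the large sieve \cite{Gal}.

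\subsection{Contributions}

None of the cited results is assumed. The proof uses Parseval's identity and standard matrix norm inequalities.

\begin{enumerate}[wide]
\item \textbf{Conditioning without Extremal Functions:}
We separate the derivative columns from the range of $\A_\ga$ on one short frequency interval, using the triangle inequality and the fact that $g$ is real. Sliding the interval along the frequency axis gives all the required conditioning bounds.

\item \textbf{Curvature without the Hessian Formula:}
At each $\ga$ we regard the data as generated by spikes at $\ga$ itself, with an error in the covariance. One bound on the second derivative of the projector controls the effect of this error.

\item \textbf{Weaker Hypotheses:}
The amplitudes enter the leading term only through their row norms. As a result, the separation condition no longer involves the dynamic range.
\end{enumerate}

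\subsection{Mathematical Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_\Fr$ for the Frobenius norm, and $\norm{\cdot}_*$ for the nuclear norm. Recall that $|\tr(\bm M\bm N)|\le\norm{\bm M}_*\norm{\bm N}$ and $\norm{\bm M\bm N}_*\le\norm{\bm M}_\Fr\norm{\bm N}_\Fr$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, and $a\wedge b=\min\{a,b\}$. The variation of a function $W$ on an interval $I$ is $V(W;I)$, and $V(W)=V(W;\mathbb R)$.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the results and compares them with \cite{KFL}. Sections~\ref{sec:lemmas} and~\ref{sec:proof} contain the entire proof, and Section~\ref{sec:disc} discusses its scope. Appendix~\ref{app} gives examples that settle how the original statement must be read.

\section{Main Results}\label{sec:main}

Let $P_g$ equal $|\widehat g|^2$ on $[f_1,f_N]$ and zero elsewhere, and put $P_{g'}(f)=(2\pi f)^2P_g(f)$ and $P_{g''}(f)=(2\pi f)^4P_g(f)$. Denote the integrals of these functions by $E_g,E_{g'},E_{g''}$. As in \cite{KFL}, $P_g$ has bounded variation and $E_g>0$. Set
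\[
\rho=\max\Big\{\frac{V(P_g)}{E_g},\frac{V(P_{g'})}{E_{g'}},\frac{V(P_{g''})}{E_{g''}}\Big\},\qquad
\alpha_0=\sqrt{TE_g},\quad\alpha_1=\sqrt{TE_{g'}},\quad\alpha_2=\sqrt{TE_{g''}}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\alpha_1^2\le\alpha_0\alpha_2,\qquad\text{and hence}\qquad
\sqrt{\frac{E_g}{E_{g'}}\wedge\frac{E_{g'}}{E_{g''}}}=\frac{\alpha_1}{\alpha_2}.
\end{equation}

The \emph{separation} of $\ga$ is the smallest distance between two of its entries in $\mathbb R/T\mathbb Z$, and is $T$ if $K=1$. Let $\Delta$ be the separation of $\ta$. Let $r_{\min}>0$ and $r_{\max}$ be the smallest and largest Euclidean row norms of $\X/\sqrt L$, and let $\kappa=\norm{\X/\sqrt L}/r_{\min}\ge1$ be the dynamic range. Finally, put
\[
\Si_\ga=\frac1L\A_\ga\X\X^\HH\A_\ga^\HH,\qquad
\R=\frac1L\bm Y\bm Y^\HH-\Si_\ta-c\bm I,
\]
where $c\in\mathbb R$ minimizes $\norm\R$.

\subsection{Local Neighborhood and Geometry}

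Let $\mathcal N(\ta,\varrho)=\{\ga:\norm{\ga-\ta}\le\varrho\}$. The objective is $T$-periodic in each coordinate, and all our radii are smaller than $T/2$. This ball can therefore be identified with the torus ball used in \cite{KFL}.

\begin{theorem}[Basin of convexity]\label{thm:main}
There are absolute constants $c_1,c_2,c_3>0$ with the following property. Suppose that $\Delta>\frac23\rho$ and
\begin{equation}\label{eq:hyp}
0<\varrho\le\frac12\Big(\Delta-\frac23\rho\Big)\wedge\frac{c_1}{\kappa^2}\frac{\alpha_1}{\alpha_2},
\qquad
\frac{\norm\R}{\alpha_0\alpha_1r_{\min}^2}\le c_1\frac{\alpha_1}{\alpha_2}.
\end{equation}
Then every $\ga$ with $\norm{\ga-\ta}_\infty\le\varrho$ satisfies
\begin{equation}\label{eq:hess}
c_2\,TE_{g'}\,r_{\min}^2\,\bm I\preceq\nabla^2\ell(\ga)\preceq c_3\,TE_{g'}\,r_{\max}^2\,\bm I .
\end{equation}
In particular, the restriction of $\ell$ to $\mathcal N(\ta,\varrho)$ is strongly convex, has a Lipschitz gradient, and has exactly one local minimizer $\ga_\star$.
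\end{theorem}

The proof is in Section~\ref{sec:proofmain}.

\medskip\noindent\textbf{Interpretation:}
By \eqref{eq:CS}, the hypotheses of \cite[Theorem~1]{KFL} are $\Delta>\frac23\rho\kappa^2$ and
\begin{equation}\label{eq:orig}
\varrho=\frac12\Big(\Delta-\frac23\rho\kappa^2\Big)\wedge\frac{c_1}{\kappa^2}\frac{\alpha_1}{\alpha_2},
\qquad
\frac{\norm\R}{\alpha_0\alpha_1r_{\min}^2}\le c_1\Big(\frac{\alpha_1}{\alpha_2}\wedge\frac{\varrho}{\sqrt K}\frac{r_{\max}}{r_{\min}}\Big).
\end{equation}
Since $\kappa\ge1$, they imply \eqref{eq:hyp}. Thus Theorem~\ref{thm:main} contains that theorem, with two points of reading.

First, the printed statement uses the row norms of $\X$ instead of $\X/\sqrt L$. Its proof \cite[Appendix~D]{KFL} absorbs the factor $1/L$ into the signal covariance, which amounts to our normalization. Without this correction the statement is false.

Second, the minimizer is taken relative to the closed ball, as in \cite[Section~2.2]{KFL}. Condition \eqref{eq:orig} does not force it to be interior. Appendix~\ref{app} gives a counterexample for each point.

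\medskip
The same computation also yields the error bound of \cite[Theorem~2]{KFL}.

\begin{theorem}[Estimation error]\label{thm:err}
Under the hypotheses of Theorem~\ref{thm:main}, there is an absolute constant $c_4$ such that
\[
\norm{\ga_\star-\ta}\le c_4\sqrt K\,\frac{\norm\R}{\alpha_0\alpha_1r_{\min}^2}.
\]
\end{theorem}

The proof is in Section~\ref{sec:prooferr}. In particular, $\ga_\star$ is an interior point if \eqref{eq:orig} holds without the factor $r_{\max}/r_{\min}$ and $c_1$ is decreased so that $c_1c_4<1$.

\section{Key Technical Lemmas about Conditioning of Structured Matrices}\label{sec:lemmas}

Throughout this section, set
\[
d=\frac{2\rho}3,\qquad s=\frac{15}{16\rho},\qquad\text{so that}\qquad 2sd=\frac54,
\]
and fix $\ga$ with separation at least $d$. Let $\Gamma=f_1+T^{-1}\mathbb Z$ be the infinite grid extending $\Omega$. For $\bm u\in\mathbb C^K$, $m\in\mathbb R$ and a function $F$ on $\Gamma$, define
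\[
p_{\bm u}(f)=\sum_{k=1}^Ku_ke^{-\jj2\pi\gamma_kf},\qquad
I_m=[m-s,m+s],\qquad
S_m(F)=\frac dT\sum_{f\in\Gamma\cap I_m}|F(f)|^2 .
\]
Put $\lambda(f)=-\jj2\pi f$ and $\La=\diag(\lambda(f_1),\dots,\lambda(f_N))$. The first lemma concerns a single interval, with no weight.

\begin{lemma}\label{lem:local}
For all $m\in\mathbb R$ and $\bm u\in\mathbb C^K$,
\begin{equation}\label{eq:ingham}
\tfrac9{25}\norm{\bm u}^2\le S_m(p_{\bm u})\le12\norm{\bm u}^2 .
\end{equation}
If $0\notin I_m$, then for all real vectors $\bm a,\bm b\in\mathbb R^K$,
\begin{equation}\label{eq:confluent}
S_m(p_{\bm a}/\lambda+p_{\bm b})\ge\tfrac1{400}\norm{\bm b}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi\in L_2(\mathbb R)$ vanish outside $(-d/2,d/2)$. By separation, the intervals $\gamma_k+(-d/2,d/2)$ are disjoint and lie in one fundamental domain of $\mathbb R/T\mathbb Z$. The functions $T^{-1/2}e^{\jj2\pi ft}$, $f\in\Gamma$, are an orthonormal basis on that domain. Parseval's identity for $\sum_ku_k\psi(t-\gamma_k)e^{\jj2\pi m(t-\gamma_k)}$ therefore reads
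\[
\sum_{f\in\Gamma}|\widehat\psi(f-m)|^2|p_{\bm u}(f)|^2=T\norm\psi_{L_2}^2\norm{\bm u}^2 .
\]
Apply this to the window $\phi(t)=\sqrt{2/d}\,\cos(\pi t/d)$ on $(-d/2,d/2)$ and to $\phi'$, whose norms are $1$ and $\pi/d$. Since $\phi$ vanishes at the endpoints, $\widehat{\phi'}(\xi)=\jj2\pi\xi\,\widehat\phi(\xi)$. With $w(f)=|\widehat\phi(f-m)|^2/T$ and $x(f)=(f-m)/s$, we obtain
\begin{equation}\label{eq:moments}
\sum_\Gamma w|p_{\bm u}|^2=\norm{\bm u}^2,\qquad
\sum_\Gamma wx^2|p_{\bm u}|^2=\frac{\norm{\bm u}^2}{(2sd)^2}=\frac{16}{25}\norm{\bm u}^2 .
\end{equation}
We have $|\widehat\phi|^2\le d$ by Cauchy--Schwarz. For $|\xi|\le s<1/d$, monotonicity of the cosine on $[0,\pi]$ gives
\[
\widehat\phi(\xi)=\int\phi(t)\cos(2\pi\xi t)\,dt\ge\int\phi(t)\cos(2\pi t/d)\,dt=\frac{\sqrt{8d}}{3\pi}\ge\sqrt{\frac d{12}}.
\]
Thus $\frac d{12T}\le w\le\frac dT$ on $I_m$, and the upper bound in \eqref{eq:ingham} follows from \eqref{eq:moments}.

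For the lower bounds, define a seminorm by
\[
\norm F_m^2=\sum_{\Gamma\cap I_m}w\,(1-x^2)|F|^2\le S_m(F).
\]
Since $1-x^2<0$ outside $I_m$ and $x^2(1-x^2)\le\frac14$, the identities \eqref{eq:moments} give
\begin{equation}\label{eq:gap}
\norm{p_{\bm u}}_m\ge\tfrac35\norm{\bm u},\qquad \norm{x\,p_{\bm u}}_m\le\tfrac12\norm{\bm u}.
\end{equation}
The first inequality completes \eqref{eq:ingham}.

Now let $0\notin I_m$, that is, $|m|>s$. Substituting $f=m+sx$ gives
\[
p_{\bm a}+\lambda p_{\bm b}=p_{\bm z}+x\,p_{\bm v},\qquad
\bm z=\bm a-\jj2\pi m\bm b,\qquad \bm v=-\jj2\pi s\bm b .
\]
Because $\bm a$ and $\bm b$ are real, $\norm{\bm z}\ge2\pi|m|\norm{\bm b}\ge\norm{\bm v}$. By \eqref{eq:gap} and the triangle inequality,
\[
S_m(p_{\bm a}+\lambda p_{\bm b})^{1/2}\ge\tfrac35\norm{\bm z}-\tfrac12\norm{\bm v}\ge\tfrac1{10}\cdot2\pi|m|\norm{\bm b}.
\]
This proves \eqref{eq:confluent}, since $|\lambda|\le4\pi|m|$ on $I_m$.
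\end{proof}

The second lemma introduces the PSF by averaging over $m$.

\begin{lemma}\label{lem:cond}
If $\ga$ has separation at least $\frac23\rho$, then for all $\bm u\in\mathbb C^K$,
\begin{align}
\norm{\La^n\A_\ga\bm u}&\asymp\alpha_n\norm{\bm u}\qquad(n=0,1,2),\label{eq:blocks}\\
\norm{\Pp_\ga^\perp\La\A_\ga\bm u}&\asymp\alpha_1\norm{\bm u}.\label{eq:schur}
\end{align}
\end{lemma}

\begin{proof}
Let $W=|\lambda|^{2n}P_g$ and $E=\int W$, so that $TE=\alpha_n^2$ and $sV(W)\le s\rho E=\frac{15}{16}E$. Define
\[
W_\pm(m)=\tfrac12\big(W(m-s)+W(m+s)\pm V(W;I_m)\big).
\]
For $f\in I_m$ we have $|W(f)-W(m-s)|+|W(f)-W(m+s)|\le V(W;I_m)$. Hence $W_-(m)\le W\le W_+(m)$ on $I_m$. Fubini's theorem gives $\int V(W;I_m)\,dm=2sV(W)$, so
\[
\int W_-=E-sV(W)\ge\frac E{16},\qquad \int W_+=E+sV(W)\le2E .
\]
Each frequency lies in $I_m$ for a set of $m$ of length $2s$. Thus, for every $F$,
\[
\sum_\Gamma W|F|^2=\frac{4T}5\int S_m(\sqrt W F)\,dm .
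\]
For constants $B\ge0$, we draw two conclusions.
\begin{enumerate}[label=(\roman*)]
\item If $S_m(F)\le B$ for all $m$, the integrand is at most $BW_+(m)$, so $\sum_\Gamma W|F|^2\le2B\alpha_n^2$.
\item If $S_m(F)\ge B$ whenever $W_-(m)>0$, the integrand is at least $BW_-(m)$ for all $m$, so $\sum_\Gamma W|F|^2\ge B\alpha_n^2/20$.
\end{enumerate}
For $F=p_{\bm u}$ the sum equals $\norm{\La^n\A_\ga\bm u}^2$, so \eqref{eq:ingham} gives \eqref{eq:blocks}. It also gives the upper bound in \eqref{eq:schur}.

For the lower bound, take $n=1$ and $F=p_{\bm a}/\lambda+p_{\bm b}$ with $\bm a,\bm b$ real, setting $F(0)=0$. Since $W(0)=0$, the condition $W_-(m)>0$ forces $0\notin I_m$. By (ii) and \eqref{eq:confluent},
\begin{equation}\label{eq:joint}
\norm{\A_\ga\bm a+\La\A_\ga\bm b}^2\ge\sum_\Gamma W|F|^2\ge\frac{\alpha_1^2}{8000}\norm{\bm b}^2 .
\end{equation}
As $g$ is real and $\Omega=-\Omega$, each column of $[\A_\ga,\La\A_\ga]$ has conjugate entries at $f$ and $-f$. The Gram matrix of these columns is therefore real, and its quadratic form is the sum of its values on the real and imaginary parts of a vector. Hence the outer inequality in \eqref{eq:joint} holds for complex $\bm a,\bm b$ too. Minimizing over $\bm a$ proves \eqref{eq:schur}.
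\end{proof}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Every point of the cube $\norm{\ga-\ta}_\infty\le\varrho$ has separation at least $\Delta-2\varrho\ge\frac23\rho$, so Lemma~\ref{lem:cond} applies there. In particular, $\A_\ga$ has full column rank, $\norm{\A_\ga^\dagger}\lesssim1/\alpha_0$, and $\Pp_\ga$ is smooth near the cube. Since $\tr\Pp_\ga=K$ is constant,
\begin{equation}\label{eq:trace}
\ell(\ga)=\text{const}-\tfrac12\tr\big(\Pp_\ga(\Si_\ta+\R)\big).
\end{equation}

Fix $\ga$ in the cube and a unit vector $\bm h\in\mathbb R^K$, and let $\bm H=\diag(\bm h)$. We drop the subscript $\ga$ from $\A$ and $\Pp$, and use dots for derivatives in the direction $\bm h$. Then $\dot\A=\La\A\bm H$ and $\ddot\A=\La^2\A\bm H^2$. Since $\norm{\bm H}_\Fr=\norm{\bm H^2}_*=1$, \eqref{eq:blocks} gives $\norm{\dot\A}_\Fr\lesssim\alpha_1$ and $\norm{\ddot\A}_*\lesssim\alpha_2$.

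\paragraph{Derivatives of the projector.}
Differentiating $\Pp\A=\A$ and $\Pp=\Pp^2$ twice gives
\begin{align}
\dot\Pp\A&=\Pp^\perp\dot\A, &\ddot\Pp\A&=\Pp^\perp\ddot\A-2\dot\Pp\dot\A,\label{eq:PA}\\
\dot\Pp&=\dot\Pp\Pp+(\dot\Pp\Pp)^\HH, &\ddot\Pp&=\ddot\Pp\Pp+(\ddot\Pp\Pp)^\HH+2\dot\Pp^2.\label{eq:PP}
\end{align}
Substitute $\Pp=\A\A^\dagger$ in \eqref{eq:PP} and use \eqref{eq:PA}. This yields $\norm{\dot\Pp}_\Fr\le2\norm{\dot\A}_\Fr\norm{\A^\dagger}\lesssim\alpha_1/\alpha_0$ and, by \eqref{eq:CS},
\begin{equation}\label{eq:nuclear}
\norm{\ddot\Pp}_*\le2\big(\norm{\ddot\A}_*+2\norm{\dot\Pp}_\Fr\norm{\dot\A}_\Fr\big)\norm{\A^\dagger}+2\norm{\dot\Pp}_\Fr^2
\lesssim\frac{\alpha_2}{\alpha_0}+\frac{\alpha_1^2}{\alpha_0^2}\lesssim\frac{\alpha_2}{\alpha_0}.
\end{equation}
Equation \eqref{eq:PA} also gives $\A^\HH\ddot\Pp\A=-2(\dot\Pp\A)^\HH\dot\A=-2\dot\A^\HH\Pp^\perp\dot\A$. Differentiate \eqref{eq:trace} twice, and then write $\Si_\ta+\R=\Si_\ga+\bm D$. The result is
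\begin{equation}\label{eq:split}
\bm h^{\mathsf T}\nabla^2\ell(\ga)\bm h=\frac1L\norm{\Pp^\perp\La\A\bm H\X}_\Fr^2-\frac12\tr(\ddot\Pp\bm D).
\end{equation}

\paragraph{The leading term.}
Applying \eqref{eq:schur} to each column of $\bm H\X$ shows that the first term of \eqref{eq:split} is comparable to $\alpha_1^2\norm{\bm H\X}_\Fr^2/L$. This quantity lies between $\alpha_1^2r_{\min}^2$ and $\alpha_1^2r_{\max}^2$.

\paragraph{The error term.}
The segment from $\ta$ to $\ga$ stays in the cube, so \eqref{eq:blocks} gives
\[
\norm{\A_\ga-\A_\ta}\le\int_0^1\norm{\La\A_{\ta+t(\ga-\ta)}\diag(\ga-\ta)}\,dt\lesssim\alpha_1\varrho .
\]
Consequently,
\begin{equation}\label{eq:shift}
\norm{\Si_\ta-\Si_\ga}\le\big(\norm{\A_\ta}+\norm{\A_\ga}\big)\norm{\A_\ga-\A_\ta}\frac{\norm\X^2}L
\lesssim\alpha_0\alpha_1\kappa^2r_{\min}^2\varrho .
\end{equation}
The two conditions in \eqref{eq:hyp} now give $\norm{\bm D}\le\norm{\Si_\ta-\Si_\ga}+\norm\R\lesssim c_1\alpha_0\alpha_1^2r_{\min}^2/\alpha_2$. By \eqref{eq:nuclear},
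\[
|\tr(\ddot\Pp\bm D)|\le\norm{\ddot\Pp}_*\norm{\bm D}\lesssim c_1\alpha_1^2r_{\min}^2 .
\]
No implied constant depends on $c_1$. For a small enough absolute $c_1$, the second term of \eqref{eq:split} is thus at most half the first in modulus. Since $\alpha_1^2=TE_{g'}$, this proves \eqref{eq:hess}.

The ball $\mathcal N(\ta,\varrho)$ is a compact convex subset of the cube. On it, \eqref{eq:hess} gives strong convexity and a Lipschitz gradient. The minimum is attained by compactness, and strong convexity excludes any other local minimizer. \qed

\subsection{Proof of Theorem~\ref{thm:err}}\label{sec:prooferr}

Take $\ga=\ta$ above. By \eqref{eq:PA}, $\A^\HH\dot\Pp\A=\bm0$, and by \eqref{eq:PP}, $\dot\Pp$ has rank at most $2K$. Hence \eqref{eq:trace} gives, for every unit vector $\bm h$,
\[
|\bm h^{\mathsf T}\nabla\ell(\ta)|=\tfrac12|\tr(\dot\Pp\R)|\le\tfrac12\sqrt{2K}\,\norm{\dot\Pp}_\Fr\norm\R\lesssim\sqrt K\,\frac{\alpha_1}{\alpha_0}\norm\R .
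\]
Strong convexity and $\ell(\ga_\star)\le\ell(\ta)$ imply $c_2\alpha_1^2r_{\min}^2\norm{\ga_\star-\ta}\le2\norm{\nabla\ell(\ta)}$, and the claim follows. \qed

\section{Discussion}\label{sec:disc}

The factor $\kappa^2$ in the original separation condition comes from comparing $\A^\HH\La^\HH\Pp^\perp\La\A$ with a multiple of the identity and weighting the difference by $\norm\X^2$. The resulting lower bound degenerates as $\Delta$ decreases to $\frac23\rho\kappa^2$. Equation \eqref{eq:split} needs only a positive lower bound on that matrix, which the gap between $\frac35$ and $\frac12$ in \eqref{eq:gap} supplies uniformly.

We have not optimized the absolute constants, and extremal functions give sharper conditioning bounds at large separation. The bounds \eqref{eq:hess} have the same form as the auxiliary result \cite[Lemma~11]{KFL}. That lemma lists the values $c_2=\frac13$ and $c_3=1$, which are not part of the main theorem and do not hold in general (Appendix~\ref{app}). The adversarial-noise and gradient-descent theorems of \cite{KFL} are not treated here.

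\appendix
\section{Examples Concerning the Original Statement}\label{app}

These examples are not used in the proofs.

\paragraph{The normalization is necessary.}
Take $\bm Z=-\A_\ta\X$, so that $\bm Y=\bm0$ and $\ell\equiv0$. Repeating every snapshot $q$ times leaves $\R$, $\kappa$, $\varrho$ and $r_{\max}/r_{\min}$ unchanged, but multiplies the squared row norms of $\X$ by $q$. With unnormalized row norms, \eqref{eq:orig} would hold for large $q$, although $\ell$ is not strongly convex.

\paragraph{The minimizer can lie on the boundary.}
Let $\widehat g\equiv1$, so that $\rho=20T/(N-1)$. Let $K=L=2$ and $\X=\sqrt2\diag(M,1)$ with $M>1$, so that $r_{\min}=1$ and $r_{\max}=\kappa=M$. Choose $N$ with $\frac23\rho M^2<T/2$. For small $\varrho>0$, set
\[
\ta=\big(0,\tfrac23\rho M^2+2\varrho\big),\qquad \ta'=\ta+(0,2\varrho),\qquad \bm Y=\A_{\ta'}\X .
\]
Only the weak spike has moved, so \eqref{eq:shift} for that spike alone gives $\norm\R\lesssim\alpha_0\alpha_1\varrho$. For any given $c_1$, condition \eqref{eq:orig} therefore holds once $M$ is large and then $\varrho$ is small. For small $\varrho$, Theorem~\ref{thm:main} also applies with radius $2\varrho$. Since $\ell(\ta')=0$, the point $\ta'$ is the only critical point in $\mathcal N(\ta,2\varrho)$. Thus $\mathcal N(\ta,\varrho)$ contains no critical point.

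\paragraph{The values $c_3=1$ and $c_2=\frac13$ fail.}
For $K=1$ and $\bm Z=\bm0$, the columns $\A_\ta$ and $\La\A_\ta$ are orthogonal, and \eqref{eq:split} gives
\[
\frac{\ell''(\tau)}{TE_{g'}r_{\min}^2}=\frac{\sum_iP_{g'}(f_i)}{TE_{g'}}.
\]
For $\widehat g\equiv1$, this ratio is $N(N+1)/(N-1)^2>1$. For the other constant, let $P_g$ be a sum of two even components. The first carries $70\%$ of the energy in nearly rectangular bumps supported inside $\pm(f_i,f_{i+1})$. The second carries the rest in nearly rectangular bumps of width $b$ around $\pm f_i$. As the bumps become rectangular and $bT,\,f_i/b\to\infty$, with $N$ large enough to contain them, $\rho$ tends to $1.4\,T$ and the ratio tends to $0.3<\frac13$. The condition $\Delta=T>\frac23\rho$ holds in this limit.

\end{document}
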